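\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eqd}{\stackrel{\rm d}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{Cram\'er--Wold Theorems for Probability Density Quantiles and Bivariate Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The probability density quantile (pdQ) describes a univariate distribution once its location and scale are discarded. We determine what is left of a non-degenerate random vector $X$ in $\R^d$ when this is done separately in each of its projections. More generally, each $k$-dimensional projection, for a fixed $k<d$, is given only up to its own orientation-preserving affine map. If $X$ is determined by its moments and is not elliptical, these shapes determine $X$ up to a single map $X\mapsto cX+b$ with $c$ a non-zero scalar. If it is elliptical, they determine it up to an affine map. For $k=2$ we prove the same conclusion assuming only finite variance. Two is the only such dimension: for every other $k$ and every $\beta<1$ there are counterexamples with $\e\exp(|X|^\beta)<\infty$. For $k=2$, no moment of order less than two suffices. We also show that convergence in shape of all univariate projections to those of a non-elliptical, moment-determinate vector implies joint convergence under scalar norming.
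\end{abstract}

{\em Keywords: convergence of types; elliptical distribution; geometric tomography; location-scale family; projection pursuit; spherical Radon transform}

\section{Introduction}

\subsection{Background and summary}

A density $f$ with quantile function $Q$ and $\kappa=\int f^2<\infty$ has the pdQ $f^*(u)=f(Q(u))/\kappa$, $0<u<1$. Staudte (2017) introduced it, building on Parzen (1979), as a description of shape. Staudte \& Xia (2018) used it to study divergence, convergence and testing without reference to location or scale. They closed with a conjecture on the correspondence between pdQs and location-scale families, and with the suggestion that the theory should extend to several dimensions.

The first requirement of such an extension is an object that represents a multivariate location-scale family. The theorem of Cram\'er \& Wold (1936) suggests the collection of pdQs of all linear combinations of $X$. That theorem does not apply, however, because each pdQ has lost its own location and scale. Every variance has been discarded, and with them the whole covariance matrix. For normal vectors the loss is real, since all their projections have the same pdQ. The same question arises in projection pursuit, where each one- or two-dimensional view is standardized before it is inspected (Huber, 1985).

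We show that, under suitable moment conditions, the loss occurs only for elliptical distributions. Otherwise the way in which shape changes with direction determines all the discarded scales, up to a common factor. Theorem~\ref{thm:mom} proves this for projections of any fixed dimension when $X$ is determined by its moments. Theorem~\ref{thm:var}, our main result, proves it for bivariate projections assuming only finite variance. The examples of Section~\ref{sec:ex} show that in the latter theorem the dimension two cannot be changed and the moment order two cannot be lowered. Section~\ref{sec:conv} treats divergence and convergence, and Section~\ref{sec:sum} records what remains open.

The closest earlier work that we know of is as follows. Hahn, Hahn \& Klass (1983) studied the problem in which only the locations of the projections are unknown. Eaton (1981) studied vectors whose projections all have one and the same shape; with finite variance these are elliptical. When locations and scales are known, Cuesta-Albertos, Fraiman \& Ransford (2007) found the sets of directions that determine a distribution satisfying Carleman's condition. There is a parallel literature on the shadows of convex bodies; see Gardner (2006, Ch.~3). Ryabogin (2012) settled the case of planar shadows that agree up to rotations, and we use his theorem to fix a sign. If each shadow may also be rescaled, uniqueness fails (Petty \& McKinney, 1987; Gardner \& Vol\v{c}i\v{c}, 1994). The new step here is the passage from unknown affine maps to unknown isometries, in Propositions~\ref{prop:alg} and~\ref{prop:smooth}.

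\subsection{Definitions and the univariate correspondence}

Call a univariate density {\em regular} if it is square integrable, positive almost everywhere on an interval and zero elsewhere. The following elementary fact extends an observation of A.D.~Barbour reported by Staudte \& Xia (2018).

\begin{proposition}\label{prop:pdq}
Two regular densities have the same pdQ if and only if they belong to the same location-scale family. A density $g$ on $(0,1)$ is a pdQ if and only if $1/g$ is locally integrable on $(0,1)$.
\end{proposition}

\noindent{\bf Proof of Proposition~\ref{prop:pdq}:}
If $U$ is uniform then $Q(U)\sim f$, so for $0<s<t<1$,
\[
\int_s^t\frac{du}{\kappa f^*(u)}=\int_{Q(s)}^{Q(t)}{\bf 1}_{\{f(x)>0\}}\,dx<\infty .
\]
For regular $f$ the right side is $Q(t)-Q(s)$, so $f^*$ determines $Q$ up to location and scale. The invariance of $f^*$ is immediate. If $1/g$ is locally integrable, then $Q(u)=\int_{1/2}^u dt/g(t)$ is the quantile function of the density $g\circ Q^{-1}$, whose pdQ is $g$. \qed

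\medskip
Thus $g(u)=4|u-1/2|$ is not a pdQ, and the conjecture of Staudte \& Xia that every almost everywhere positive density is one needs this integrability condition.

From now on $1\le k<d$, and $X$ and $Y$ are random vectors in $\R^d$ that are {\em non-degenerate}, that is, not concentrated on a hyperplane. We write $X_E$ for the orthogonal projection of $X$ on a linear subspace $E$.

\begin{definition}
$X$ and $Y$ have the {\em same shape on $E$} if $Y_E\eqd AX_E+b$ for some $b\in E$ and some linear map $A$ of $E$ with $\det A>0$. If we require only $\det A\ne0$, they have the same shape on $E$ {\em up to reflection}.
\end{definition}

No relation is assumed between the pairs $(A,b)$ belonging to different subspaces. When $E$ is a line and the projections have regular densities, having the same shape means having the same pdQ.

A vector is {\em elliptical} if its distribution is an affine image of a spherically symmetric one. There are two evident ways for shapes to agree:
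\begin{description}
\item[(H)] $Y\eqd cX+b$ for some real $c\neq0$ and $b\in\R^d$;
\item[(E)] the distributions of $X$ and $Y$ are invertible affine images of one spherically symmetric distribution.
\end{description}
Under (E) the shapes agree on every subspace. Under (H) they agree up to reflection, and they agree exactly if $c>0$ or the subspace has even dimension.

Finally, a set $\mathcal E$ of $k$-dimensional subspaces is {\em algebraically dense} if no non-zero polynomial vanishes at all the $d\times k$ matrices whose columns form a basis of a member of $\mathcal E$. Every set of positive uniform measure is algebraically dense.

\section{Recovery of a distribution from the shapes of its projections}

\subsection{Averages of projection indices}

Let $\mathcal H$ be the class of continuous complex functions $r$ on $\R^d\setminus\{0\}$ with $r(t\xi)=r(\xi)$ for all real $t\neq0$. Let $q$ be a positive definite quadratic form and $E$ a $k$-dimensional subspace. We define
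\[
M_qr(E)=\e\, r(Z),
\]
where $Z$ has density proportional to $e^{-q/2}$ on $E$. Write $\Delta_q(E)$ for the determinant of $q|_E$ in an orthonormal basis, and $S$ for the Euclidean unit sphere. Polar coordinates give
\begin{equation}\label{eq:polar}
M_qr(E)=C_k\,\Delta_q(E)^{1/2}\int_{S\cap E}r\,q^{-k/2},
\end{equation}
with $C_k>0$ depending only on $k$.

We use the Fourier transform $\hat v(\eta)=\int e^{-i\ip{\eta}{\xi}}v(\xi)\,d\xi$, extended to tempered distributions. If $v$ is even, continuous and homogeneous of degree $-k$ on $\R^{k+1}\setminus\{0\}$, then $\hat v$ is the locally integrable function
\begin{equation}\label{eq:fourier}
\hat v(\eta)=\frac{\pi}{|\eta|}\int_{S\cap\eta^\perp}v ;
\end{equation}
see Koldobsky (2005, Lemma~3.7). Applying this in each $(k+1)$-dimensional subspace gives the classical injectivity of the spherical Radon transform:
\begin{equation}\label{eq:funk}
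\text{if $r\in\mathcal H$ and $M_qr(E)=0$ for all $k$-dimensional $E$, then $r=0$.}
\end{equation}

Now let $X$ and $Y$ have mean zero and finite variance. Put $q(\xi)=\e\ip{\xi}{X}^2$, and let $L(\xi)$ be the distribution of $\ip{\xi}{X}/\sqrt{q(\xi)}$. A tilde marks the corresponding object for $Y$. By an {\em index} we mean a function $r(\xi)=\Psi(L(\xi))$, for some functional $\Psi$, such that $r$ and $\tilde r=\Psi(\tilde L)$ belong to $\mathcal H$.

Suppose that $X$ and $Y$ have the same shape on $E$ up to reflection. With $G=A^\top$ we have
\begin{equation}\label{eq:G}
\ip{\xi}{Y}\eqd\ip{G\xi}{X},\qquad \xi\in E .
\end{equation}
Hence $\tilde q=q\circ G$ and $\tilde r=r\circ G$ on $E$. A change of variables then gives, for every index,
\begin{equation}\label{eq:avg}
M_qr(E)=M_{\tilde q}\tilde r(E).
\end{equation}
The unknown map $G$ has disappeared from (\ref{eq:avg}). If $\tilde q$ is a multiple of $q$, then (\ref{eq:funk}) applies, as in the familiar argument for convex bodies with congruent shadows. Our task is to show that $\tilde q$ must be such a multiple.

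\subsection{Distributions determined by their moments}

We say that $X$ is {\em determined by its moments} if they are all finite and no other distribution on $\R^d$ has them. This property is preserved by invertible affine maps. It holds if $\e e^{\varepsilon|X|}<\infty$ for some $\varepsilon>0$.

\begin{thm}\label{thm:mom}
Let $1\le k<d$, and let $X$ be determined by its moments. The following statements are equivalent:
\begin{description}
\item[(i)] $X$ and $Y$ have the same shape up to reflection on an algebraically dense set of $k$-dimensional subspaces;
\item[(ii)] they have the same shape up to reflection on all $k$-dimensional subspaces;
\item[(iii)] {\rm (H)} or {\rm (E)} holds.
\end{description}
If $k=1$ and (i) holds without reflections, then {\rm (E)} holds or {\rm (H)} holds with $c>0$.
\end{thm}

For indices built from moments, the two sides of (\ref{eq:avg}) are rational functions of $E$. We read the covariance from their complex poles.

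\begin{proposition}\label{prop:alg}
Let $q,\tilde q$ be positive definite, and let $r=p/q^m$ and $\tilde r=\tilde p/\tilde q^{\,n}$, where $p,\tilde p$ are real homogeneous polynomials of degrees $2m,2n$. If (\ref{eq:avg}) holds on an algebraically dense set, then it holds for every $k$-dimensional $E$. If in addition $r$ is not constant, then $\tilde q$ is a multiple of $q$.
\end{proposition}

\noindent{\bf Proof of Proposition~\ref{prop:alg}:}
The statement does not depend on the linear coordinates, so take $q(\xi)=\xi^\top\xi$ and $\tilde q(\xi)=\xi^\top P\xi$. Cancelling common factors, we may assume that $m\ge1$ and $q$ does not divide $p$ whenever $r$ is not constant.

The mean of $p$ under $N(0,\Sigma)$ is
\[
W(\Sigma)=\frac{1}{2^m m!}\Big(\sum_{i,j}\Sigma_{ij}\partial_i\partial_j\Big)^m p .
\]
This is a homogeneous polynomial of degree $m$ in $\Sigma$, and $W(zz^\top)=(2m)!\,p(z)/(2^m m!)$ for $z\in\C^d$. If the columns of $B$ form a basis of $E$, the vector $Z$ defining $M_q$ has covariance $B(B^\top B)^{-1}B^\top$. Also $q(Z)\sim\chi^2_k$ is independent of the direction of $Z$. Therefore
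\[
M_qr(E)=\frac{N(B)}{\det(B^\top B)^m},\qquad
N(B)=\frac{W\big(B\adj(B^\top B)B^\top\big)}{\e(\chi^2_k)^m}.
\]
In the same way $M_{\tilde q}\tilde r(E)=\tilde N(B)/\det(B^\top PB)^n$ for a polynomial $\tilde N$. By algebraic density,
\begin{equation}\label{eq:poly}
N(B)\det(B^\top PB)^n=\tilde N(B)\det(B^\top B)^m
\end{equation}
for all real $B$, and hence for all complex $B$. This proves the first assertion.

Suppose that $r$ is not constant and $P$ is not a scalar matrix. The form $q$ is irreducible over $\R$ and divides none of $p$, $\xi^\top P\xi$ and $\xi^\top P^{-1}\xi$. So it does not divide their product, over $\R$ or over $\C$. As $q$ has no repeated complex factor, the Nullstellensatz provides $z\in\C^d$ with
\[
z^\top z=0,\qquad p(z)\,(z^\top Pz)\,(z^\top P^{-1}z)\neq0 .
\]
Let $H=\{y\in\C^d: z^\top y=0\}$, which contains $z$. Consider $B=(z,b_2,\dots,b_k)$ with $b_i\in H$, and put $\Gamma=(b_i^\top b_j)_{2\le i,j\le k}$, with $\det\Gamma=1$ when $k=1$.

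The form $q$ is non-degenerate on $H/\C z$, whose dimension is $d-2\ge k-1$. Thus $\det\Gamma\neq0$ for some choice of the $b_i$. The form $\tilde q$ is non-degenerate on $H$, because $P^{-1}z\notin H$. Since $\tilde q(z)\neq0$, we can extend $z$ to a $\tilde q$-orthogonal basis of $H$, so $\det(B^\top PB)\ne0$ for some choice of the $b_i$. Both determinants are polynomials in the $b_i$, so one choice makes both non-zero.

For that choice $B^\top B=\operatorname{diag}(0,\Gamma)$ and $B\adj(B^\top B)B^\top=(\det\Gamma)\,zz^\top$. The left side of (\ref{eq:poly}) is then non-zero and the right side is zero, a contradiction. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:mom}:}
Only (i) $\Rightarrow$ (iii) and the last assertion need proof. The subspaces in (i) span $\R^d$, so $Y$ has all moments. Centre $X$ and $Y$, and put $p_j(\xi)=\e\ip{\xi}{X}^j$. Consider the indices
\begin{equation}\label{eq:momind}
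p_j/q^{j/2}\quad(j\text{ even}),\qquad p_ip_j/q^{(i+j)/2}\quad(i,j\text{ odd}).
\end{equation}
By Proposition~\ref{prop:alg}, each satisfies (\ref{eq:avg}) for every $E$.

Suppose first that they are all constant. By (\ref{eq:funk}), the indices of $Y$ equal the same constants. An odd polynomial vanishes somewhere on $S$, so $p_j=\tilde p_j=0$ for odd $j$. Transform $X$ and $Y$ linearly to have identity covariance. Then $X$, its orthogonal images and $Y$ all have the same moments, and hence the same distribution. This is (E).

Otherwise Proposition~\ref{prop:alg} lets us multiply $Y$ by a positive scalar so that $\tilde q=q$. By (\ref{eq:funk}), $\tilde p_j=p_j$ for even $j$, and $\tilde p_i\tilde p_j=p_ip_j$ for odd $i,j$. Polynomials form an integral domain, so there is a single sign $\epsilon$ with $\tilde p_j=\epsilon p_j$ for all odd $j$. Thus $\epsilon Y$ has the moments of $X$, which gives (H).

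If in this second case $k=1$ and there are no reflections, then $G$ in (\ref{eq:G}) is a positive scalar, and $\tilde q=q$ forces $G=1$. So $\tilde p_j=p_j$ on an algebraically dense set of lines, and we may take $\epsilon=1$. \qed

\medskip
\noindent{\bf Remark} A single moment is often enough. Suppose that $\e|X|^j<\infty$ for some $j\ge3$ and that $p_j/q^{j/2}$ is not constant. For example, some projection may have non-zero skewness. If $X$ and $Y$ have the same shape on every line, then Proposition~\ref{prop:alg}, applied to the corresponding index in (\ref{eq:momind}), gives $\tilde q=c^2q$. Since $\tilde L=L$, the Cram\'er--Wold theorem gives (H) with $c>0$.

\subsection{Distributions with finite variance}

\begin{thm}\label{thm:var}
Let $d\ge3$ and $\e|X|^2<\infty$.
\begin{description}
\item[(i)] $X$ and $Y$ have the same shape on every two-dimensional subspace if and only if {\rm (H)} or {\rm (E)} holds.
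\item[(ii)] Let $k=2$ or $3\le k\le d-2$, and let $X$ and $Y$ have the same shape up to reflection on every $k$-dimensional subspace. Then either {\rm (E)} holds, or there is $c>0$ such that for every $\xi$,
\[
\ip{\xi}{Y-\e Y}\eqd\pm\, c\,\ip{\xi}{X-\e X},
\]
with a sign that may depend on $\xi$. In particular, {\rm (H)} or {\rm (E)} holds if $X$ is centrally symmetric.
\end{description}
\end{thm}

The indices (\ref{eq:momind}) need not exist now, and when they exist they may all be constant although $X$ is not elliptical. We use rapidly oscillating indices instead. Testing on oscillating functions is the standard way to find the symbol of a Fourier multiplier. Here it gives a first-order equation for the level sets of an index, and we show that this equation has no non-constant global solution unless the covariances are proportional.

\begin{proposition}\label{prop:smooth}
Let $d\ge 3$, and let $k=2$ or $3\le k\le d-2$. Let $q,\tilde q$ be positive definite, and let $r,\tilde r\in\mathcal H$ be real and twice continuously differentiable. Suppose that
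\[
M_q\,e^{i\lambda r}(E)=M_{\tilde q}\,e^{i\lambda\tilde r}(E)
\]
for all $\lambda>0$ and all $k$-dimensional $E$. If $r$ is not constant, then $\tilde q$ is a multiple of $q$.
\end{proposition}

\noindent{\bf Proof of Proposition~\ref{prop:smooth}:}
Put $h=\tilde q/q$. Call a subspace $E$ {\em tangent at $\xi$} if $\nabla r(\xi)\neq0$ and $\xi\in E\subset\nabla r(\xi)^\perp$. Note that $\xi\perp\nabla r(\xi)$ by homogeneity.

\medskip
{\em Step 1.} We show that every $k$-dimensional $E$ tangent at $\xi$ satisfies
\begin{equation}\label{eq:char}
\Delta_{\tilde q}(E)/\Delta_q(E)=h(\xi)^{\dim E}.
\end{equation}
Restrict all functions to $E\oplus\R\nabla r(\xi)$, and identify this space with $\R^{k+1}$. The gradient $\eta_0=\nabla r(\xi)$ is unchanged, and now $E=\eta_0^\perp$. Define
\[
v_\lambda=e^{i\lambda r}q^{-k/2},\qquad
\tilde v_\lambda=e^{i\lambda\tilde r}\tilde q^{-k/2},\qquad
w(\eta)=\left\{\frac{\Delta_q(\eta^\perp)}{\Delta_{\tilde q}(\eta^\perp)}\right\}^{1/2}.
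\]
The function $w$ is smooth away from $0$ and homogeneous of degree zero. By (\ref{eq:polar}) and (\ref{eq:fourier}), the hypothesis says that $\widehat{\tilde v_\lambda}=w\,\widehat{v_\lambda}$. This relation is preserved when both functions are translated and dilated in the same way. So, for every smooth $\chi$ with compact support not containing $0$,
\begin{equation}\label{eq:test}
\int\tilde v_\lambda(\xi+y/\lambda)\,\hat\chi(y)\,dy
=\int v_\lambda(\xi+y/\lambda)\,\widehat{w\chi}(y)\,dy .
\end{equation}

Let $\lambda\to\infty$. On $|y|\le\lambda|\xi|/2$ the functions $v_\lambda(\xi+y/\lambda)$ are uniformly bounded, and for fixed $y$,
\[
e^{-i\lambda r(\xi)}v_\lambda(\xi+y/\lambda)\longrightarrow q(\xi)^{-k/2}e^{i\ip{\eta_0}{y}}.
\]
As $\widehat{w\chi}$ decreases rapidly, the rest of the integral on the right of (\ref{eq:test}) is at most
\[
C\lambda^{k+1}\int_{|x-\xi|>|\xi|/2}|x|^{-k}\,(\lambda|x-\xi|)^{-k-2}\,dx=O(1/\lambda).
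\]
The left side is treated in the same way. Taking absolute values in (\ref{eq:test}), and using dominated convergence and Fourier inversion, we obtain
\[
\tilde q(\xi)^{-k/2}\,|\chi(\nabla\tilde r(\xi))|=q(\xi)^{-k/2}\,w(\eta_0)\,|\chi(\eta_0)| .
\]
We may take $\chi(\eta_0)=1$ with $\chi$ supported in an arbitrarily small neighbourhood of $\eta_0$. It follows that $\nabla\tilde r(\xi)=\eta_0$ and then that $w(\eta_0)=h(\xi)^{-k/2}$. This is (\ref{eq:char}).

\medskip
{\em Step 2.} We show that (\ref{eq:char}) holds for every two-dimensional $E$ tangent at $\xi$. There is nothing to prove if $k=2$, so let $3\le k\le d-2$. On the $(d-2)$-dimensional space $\nabla r(\xi)^\perp/\R\xi$ define the positive definite forms
\[
\gamma(y)=\min_t q(y+t\xi)/q(\xi),\qquad \tilde\gamma(y)=\min_t\tilde q(y+t\xi)/\tilde q(\xi).
\]
For a tangent $E$ of any dimension, computing Gram determinants in a basis that begins with $\xi$ shows that (\ref{eq:char}) holds exactly when $\gamma$ and $\tilde\gamma$ have equal determinants on $E/\R\xi$. By Step~1, the product of any $k-1$ of the $d-2$ eigenvalues of $\tilde\gamma$ relative to $\gamma$ is one. Since $1\le k-1<d-2$, these eigenvalues are all equal, and hence all equal to one. So $\tilde\gamma=\gamma$, as required.

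\medskip
{\em Step 3.} Suppose that $h$ is not constant. Choose $\xi_0,\xi_1,\xi_2$ with $r(\xi_1)\neq r(\xi_0)$ and $h(\xi_2)\ne h(\xi_0)$, and a three-dimensional subspace $V$ containing them. Let $\lambda_1\le\lambda_2\le\lambda_3$ be the eigenvalues of $\tilde q|_V$ relative to $q|_V$.

The restriction of $r$ to the two-sphere $S\cap V$ is a non-constant $C^2$ function. Its critical values form a compact set, which has measure zero by Sard's theorem; two derivatives suffice on a surface. So its range contains an open interval $I$ of regular values.

Fix $t\in I$, and let $\xi$ be a point at which $h$ attains its maximum or its minimum on the compact curve $\{r=t\}\cap S\cap V$. The plane $E=V\cap\nabla r(\xi)^\perp$ is spanned by $\xi$ and the tangent to the curve, and the derivative of $h$ at $\xi$ vanishes in both directions. Thus $\xi$ is a critical point of the Rayleigh quotient $h|_E$, so $h(\xi)$ is an eigenvalue of $\tilde q|_E$ relative to $q|_E$. By Step~2 the product of the two eigenvalues is $h(\xi)^2$. Both therefore equal $h(\xi)$, and Cauchy's interlacing theorem gives $h(\xi)=\lambda_2$.

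Since this applies to the maximum and to the minimum, $h=\lambda_2$ along the whole curve. Hence the quadratic form $\tilde q-\lambda_2q$ vanishes on the non-empty open subset $V\cap r^{-1}(I)$ of $V$, and so on all of $V$. This contradicts $h(\xi_2)\neq h(\xi_0)$. \qed

\medskip
To fix the signs we use the following theorem of Ryabogin (2012). {\em Let $F$ and $\tilde F$ be continuous real functions on the unit sphere of $\R^d$, $d\ge3$, whose restrictions to each great circle coincide after some rotation of that circle. Then $\tilde F(\xi)=F(\xi)$ for all $\xi$, or $\tilde F(\xi)=F(-\xi)$ for all $\xi$.}

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:var}:}
We begin with (ii). The hypothesis gives $\e|Y|^2<\infty$. Centre $X$ and $Y$, let $\phi$ be the characteristic function of $X$, and separate real and imaginary parts in
\[
\phi\big(t\xi/\sqrt{q(\xi)}\big)=a_t(\xi)+ib_t(\xi),\qquad t\in\R .
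\]
As a function of $t$, this is the characteristic function of $L(\xi)$. Finite variance makes $a_t$ and $b_t$ twice continuously differentiable in $\xi\ne0$. The first is even and the second is odd, so
\begin{equation}\label{eq:cfind}
a_t\quad\text{and}\quad b_sb_t,\qquad s,t\in\R,
\end{equation}
are indices. If $r$ is one of them, then $e^{i\lambda r}$ is an index too. All of these satisfy (\ref{eq:avg}).

If the indices (\ref{eq:cfind}) are all constant, then by (\ref{eq:funk}) those of $Y$ equal the same constants. The odd function $b_t$ vanishes somewhere, so $b_t=\tilde b_t=0$. Hence $\phi=\psi(\sqrt q)$ and $\tilde\phi=\psi(\sqrt{\tilde q})$ for a single function $\psi$, which is (E).

Otherwise Proposition~\ref{prop:smooth} gives $\tilde q=c^2q$ for some $c>0$. Replace $Y$ by $Y/c$. By (\ref{eq:funk}), $\tilde a_t=a_t$ and $\tilde b_s\tilde b_t=b_sb_t$ for all $s,t$. For each $\xi$ we thus have $\tilde b_t(\xi)=\pm b_t(\xi)$, with a sign independent of $t$. This proves the asserted equality in distribution. If $X$ is centrally symmetric, then $b_t=0$ and $Y\eqd X$.

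For (i), sufficiency was noted after the definition of (H) and (E). For necessity we may assume, by the above, that $X$ and $Y$ are centred and $\tilde q=q$. Take $q$ as the Euclidean structure. Each map $G$ in (\ref{eq:G}) preserves $q$ and has positive determinant, so it is a rotation of its plane. For a bounded continuous real function $g$, Ryabogin's theorem applies to
\[
F_g(\xi)=\e\, g(\ip{\xi}{X}),\qquad \tilde F_g(\xi)=\e\, g(\ip{\xi}{Y}),\qquad q(\xi)=1 .
\]
The functions $g$ with $\tilde F_g=F_g$ form a linear space, and so do those with $\tilde F_g=F_g(-\,\cdot)$. A vector space is not the union of two proper subspaces, so one alternative holds for every $g$. By the Cram\'er--Wold theorem, $Y\eqd X$ or $Y\eqd-X$. \qed

\subsection{Examples}\label{sec:ex}

The first two examples use a standard perturbation. Fix $0<\beta<1$ and choose $\beta<\delta<1/s<1$. Let $f_0$ be the density on $\R^d$ proportional to $\exp(-|x|^\delta)$, and let $\psi(|\xi|)$ be its characteristic function. The Gevrey class of order $s$ contains bump functions and is closed under products and under composition with analytic maps. Its compactly supported members have Fourier transforms of order $\exp(-c|x|^{1/s})$ for some $c>0$; see Rodino (1993, Ch.~1).

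Let $\rho$ be such a member, vanishing near $0$, with $\rho(-\xi)=\overline{\rho(\xi)}$. For small $\varepsilon>0$,
\[
\psi(|\xi|)+\varepsilon\rho(\xi)
\]
is then the characteristic function of a vector $X_\rho$ with density between $f_0/2$ and $2f_0$. This vector has the moments of $f_0$, so its mean is zero and its covariance is a fixed scalar matrix. All its linear images have finite $\e\exp(|\cdot|^\beta)$, and its univariate projections have regular densities.

\subsubsection*{Example 1: Equal pdQs in every direction.}

Let $d\ge2$, $A=\operatorname{diag}(2,1,\dots,1)$ and $T\xi=|\xi|A^{-1}\xi/|A^{-1}\xi|$. The map $T$ is an odd analytic diffeomorphism of $\R^d\setminus\{0\}$. It fixes $\pm e_1$ and has Jacobian $2^{d-1}$ there. Take $\rho\ge0$ even, non-zero and supported so near $\pm e_1$ that $\int\rho\circ T<\int\rho$. With a common $\varepsilon$, put $X=X_\rho$ and $Y=AX_{\rho\circ T}$. Then
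\[
\tilde\phi(\xi)=\psi(|A\xi|)+\varepsilon\rho(TA\xi)=\phi\big(\xi\,|A\xi|/|\xi|\big).
\]
So $\ip{\theta}{Y}\eqd|A\theta|\,\ip{\theta}{X}$ for every unit vector $\theta$, and all the pdQs agree.

An affine map taking the distribution of $X_\rho$ to that of $X_{\rho\circ T}$ would preserve mean and covariance, so it would be orthogonal. This is impossible because $\int\rho\circ T\neq\int\rho$. Hence $Y$ is not even an affine image of $X$. Both vectors are centrally symmetric.

\subsubsection*{Example 2: Projections of dimension three or more.}

This example is a counterpart of the convex bodies with congruent shadows found by Zhang (2018). Let $R(\xi)=\xi_1^2-\xi_2^2$, let $\omega$ be a real Gevrey bump supported in $(1/2,2)$ with $\omega(1)=1$, and put
\[
\rho_\pm(\xi)=i\,\omega(|\xi|^2)\big\{\sgn(\xi_1)\,\omega(R(\xi))\pm\sgn(\xi_2)\,\omega(-R(\xi))\big\}.
\]
A subspace $E$ of dimension $k\ge2$ has orthonormal coordinates in which $R=ay_1^2-by_2^2$ with $a,b\ge0$. The reflection $y_2\mapsto-y_2$ preserves $|\xi|$ and $R$. It preserves each component of $E\cap\{R>0\}$, and hence $\sgn\xi_1$ on that set. It interchanges the two opposite components of $E\cap\{R<0\}$, when that set is not empty, and hence reverses $\sgn\xi_2$ there. So it takes $\rho_+|_E$ to $\rho_-|_E$. If $k\ge3$, reversing $y_3$ as well restores the orientation and changes neither function.

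Thus $X_{\rho_+}$ and $X_{\rho_-}$ have the same shape on every subspace of dimension $k\ge3$. Their covariance is the same scalar matrix, $\rho_+$ is not radial, and evaluation at $e_1$ and $e_2$ shows that $\rho_-\neq\rho_+(\pm\,\cdot)$. So neither (H) nor (E) holds, although the two distributions are mirror images. The example also shows that the signs in Theorem~\ref{thm:var}(ii) can depend on $\xi$.

\subsubsection*{Example 3: Stable distributions.}

Here we transfer the construction of Petty \& McKinney (1987) to distributions. Let $d\ge3$, $0<\alpha<2$ and
\[
N_\pm(\xi)=|\xi|^\alpha\exp(\pm\varepsilon\xi_1^2/|\xi|^2).
\]
The map $g\mapsto\int_S|\ip{\cdot}{\theta}|^\alpha g(\theta)\,d\theta$ is a topological automorphism of the even $C^\infty$ functions on $S$ (Rubin, 2015, Ch.~5), and it takes positive constants to positive constants. For small $\varepsilon>0$, therefore, $N_\pm$ are the images of positive functions. So $e^{-N_\pm}$ are characteristic functions of symmetric stable vectors, which have finite moments of all orders below $\alpha$.

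Let $J$ be a quarter turn of a plane $E$. Then $\xi_1^2+(J\xi)_1^2=\tau|\xi|^2$ on $E$ for a constant $\tau$, whence
\[
N_-(\xi)=N_+(e^{-\varepsilon\tau/\alpha}J\xi),\qquad\xi\in E .
\]
The two vectors thus have the same shape on every plane.

Suppose that $N_-=N_+\circ A$ for an invertible $A$. Then $\ln(|A\xi|^2/|\xi|^2)$ is a rational function. The logarithm of a non-constant rational function is not rational, so $A$ is a multiple of an orthogonal matrix $O$. But then $\xi_1^2+(O\xi)_1^2$ is a multiple of $|\xi|^2$, which is impossible for $d\ge3$. So neither vector is an affine image of the other.

\subsubsection*{Example 4: Convex bodies.}

Let $X$ and $Y$ be uniform on convex bodies $K$ and $K'$. The density of $X_E$ records the volumes of the sections of $K$ perpendicular to $E$; for $k=d-1$ it is the normalized X-ray picture of $K$. Suppose that for some $k<d$ these pictures of $K$ and $K'$ are affinely equivalent for a set of $E$ of positive measure. By Theorem~\ref{thm:mom}, either $K'=cK+b$ with $c\neq0$, or both bodies are ellipsoids. The examples of Petty \& McKinney show that the corresponding statement for planar shadows is false.

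\section{Divergence and convergence of multivariate shapes}\label{sec:conv}

Suppose that the univariate projections of $X$ and $Y$ have regular densities, with pdQs $f_\theta^*$ and $g_\theta^*$ for $\theta\in S$. Following Staudte \& Xia (2018), compare them by the symmetrized Kullback--Leibler divergence
\[
J(\theta)=\int_0^1(f_\theta^*-g_\theta^*)\ln(f_\theta^*/g_\theta^*)\,du\in[0,\infty].
\]

\begin{corollary}\label{cor:div}
In this setting let $X$ be determined by its moments. If {\rm (E)} holds, or {\rm (H)} holds with $c>0$, then $J(\theta)=0$ for every $\theta$. Otherwise $J(\theta)>0$ for almost every $\theta$.
\end{corollary}

\noindent{\bf Proof of Corollary~\ref{cor:div}:}
By Proposition~\ref{prop:pdq}, $J(\theta)=0$ exactly when the shapes agree on $\R\theta$. A set of lines that is not algebraically dense has measure zero, so Theorem~\ref{thm:mom} applies. \qed

\medskip
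Under these conditions the pdQs in one random direction almost surely distinguish two multivariate location-scale families, unless (E) holds.

Next we give a form of the Cram\'er--Wold device in which each direction has its own norming constants. We write $\Rightarrow$ for convergence in distribution.

\begin{thm}\label{thm:conv}
Let $X$ be determined by its moments and not elliptical, and let $X_n$ be arbitrary random vectors in $\R^d$. The following statements are equivalent:
\begin{description}
\item[(i)] for each $\xi\ne0$ there are $a_n(\xi)>0$ and $b_n(\xi)\in\R$ with $a_n(\xi)\ip{\xi}{X_n}+b_n(\xi)\Rightarrow\ip{\xi}{X}$;
\item[(ii)] there are $c_n>0$ and $m_n\in\R^d$ with $c_nX_n+m_n\Rightarrow X$.
\end{description}
\end{thm}

\noindent{\bf Remark} The $X_n$ need have no moments, and no uniformity in $\xi$ is assumed. The equivalence fails for every elliptical $X$, as $X_n=\operatorname{diag}(n,1,\dots,1)X$ shows.

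\medskip
\noindent{\bf Proof of Theorem~\ref{thm:conv}:}
Clearly (ii) implies (i). Assume (i), and put $c_n=\min_i a_n(e_i)$ and $t_{n,i}=c_n/a_n(e_i)\in(0,1]$. Let $Y_n=c_nX_n+m_n$ be the vector with coordinates
\[
t_{n,i}\{a_n(e_i)\ip{e_i}{X_n}+b_n(e_i)\}.
\]
The sequence $Y_n$ is tight. It suffices to show that $Y\eqd X$ whenever $Y_n\Rightarrow Y$ and $t_{n,i}\to t_i$ along a subsequence. We have $\ip{e_i}{Y}\eqd t_i\ip{e_i}{X}$ and $\max_it_i=1$. So
\[
K=\{\zeta:\ip{\zeta}{Y}\text{ is almost surely constant}\}
\]
is a proper subspace. By the convergence of types theorem (Feller, 1971, Sec.~VIII.2), $\ip{\xi}{Y}$ and $\ip{\xi}{X}$ belong to the same location-scale family for every $\xi\notin K$.

Suppose that $0\ne\zeta\in K$. For $\xi\notin K$, the standardized distribution $L(\xi+t\zeta)$ of the projection of $X$ is then independent of $t$. Letting $t\to\infty$ gives $L(\xi)=L(\zeta)$. By continuity $L$ is constant, so $X$ is elliptical, contrary to assumption.

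Thus $Y$ is non-degenerate, and Theorem~\ref{thm:mom} gives $Y\eqd cX+b$ with $c>0$. Comparing variances of coordinates gives $c=t_i$ for all $i$, so $c=1$. Comparing means then gives $b=0$. \qed

\section{Summary and Discussion}\label{sec:sum}

For non-elliptical distributions that are determined by their moments and have regular projections, the pdQs of the projections represent the multivariate location-scale family, just as one pdQ represents a univariate family. Such families can therefore be compared by divergences between densities on the unit interval, and convergence to them can be checked one direction at a time.

The dimension of the projections decides how much must be assumed about the tails. The implication from equal $k$-dimensional shapes to (H) or (E) holds for every $k<d$ under an exponential moment. For $k\neq2$ it fails under every stretched exponential moment, by Examples~1 and~2. For $k=2$ it holds under a second moment and fails under every lower one, by Theorem~\ref{thm:var} and Example~3.

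We leave three questions open. We do not know whether Theorem~\ref{thm:var}(ii) holds for $k=d-1\ge3$, where Step~2 of the proof of Proposition~\ref{prop:smooth} is unavailable. We have not classified the pairs with infinite variance and equal bivariate shapes. Finally, Theorem~\ref{thm:conv} gives no rate, and any rate must deteriorate as $X$ approaches an elliptical distribution.

\begin{thebibliography}{99}

\bibitem{CW} {\sc Cram\'er, H., \& Wold, H.} 1936. Some theorems on distribution functions. {\em J. London Math. Soc.}, {\bf 11}, 290--294.

\bibitem{CFR} {\sc Cuesta-Albertos, J.A., Fraiman, R., \& Ransford, T.} 2007. A sharp form of the Cram\'er--Wold theorem. {\em J. Theoret. Probab.}, {\bf 20}, 201--209.

\bibitem{Ea} {\sc Eaton, M.L.} 1981. On the projections of isotropic distributions. {\em Ann. Statist.}, {\bf 9}, 391--400.

\bibitem{Fe} {\sc Feller, W.} 1971. {\em An Introduction to Probability Theory and Its Applications}, vol.~2, 2nd edn. New York: Wiley.

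\bibitem{Ga} {\sc Gardner, R.J.} 2006. {\em Geometric Tomography}, 2nd edn. Cambridge University Press.

\bibitem{GV} {\sc Gardner, R.J., \& Vol\v{c}i\v{c}, A.} 1994. Convex bodies with similar projections. {\em Proc. Amer. Math. Soc.}, {\bf 121}, 563--568.

\bibitem{HHK} {\sc Hahn, M.G., Hahn, P., \& Klass, M.J.} 1983. Pointwise translation of the Radon transform and the general central limit problem. {\em Ann. Probab.}, {\bf 11}, 277--301.

\bibitem{Hu} {\sc Huber, P.J.} 1985. Projection pursuit. {\em Ann. Statist.}, {\bf 13}, 435--475.

\bibitem{Ko} {\sc Koldobsky, A.} 2005. {\em Fourier Analysis in Convex Geometry}. Providence: American Mathematical Society.

\bibitem{Pa} {\sc Parzen, E.} 1979. Nonparametric statistical data modeling. {\em J. Amer. Statist. Assoc.}, {\bf 74}, 105--131.

\bibitem{PM} {\sc Petty, C.M., \& McKinney, J.R.} 1987. Convex bodies with circumscribing boxes of constant volume. {\em Portugal. Math.}, {\bf 44}, 447--455.

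\bibitem{Ro} {\sc Rodino, L.} 1993. {\em Linear Partial Differential Operators in Gevrey Spaces}. Singapore: World Scientific.

\bibitem{Ru} {\sc Rubin, B.} 2015. {\em Introduction to Radon Transforms}. Cambridge University Press.

\bibitem{Ry} {\sc Ryabogin, D.} 2012. On the continual Rubik's cube. {\em Adv. Math.}, {\bf 231}, 3429--3444.

\bibitem{St} {\sc Staudte, R.G.} 2017. The shapes of things to come: probability density quantiles. {\em Statistics}, {\bf 51}, 782--800.

\bibitem{SX} {\sc Staudte, R.G., \& Xia, A.} 2018. Divergence from, and convergence to, uniformity of probability density quantiles. arXiv:1701.04921.

\bibitem{Zh} {\sc Zhang, N.} 2018. On bodies with congruent sections or projections. {\em J. Differential Equations}, {\bf 265}, 2064--2075.

\end{thebibliography}

\end{document}
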